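# Which Output Codes Preserve Efficient Learnability? An Exact Answer for Statistical-Query and Random-Oracle Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiclass problem is efficiently learnable exactly when its pair-wise problems are. We ask which other output codes share this property. Fix a coding matrix for a constant number $k$ of classes. Join two classes if some column compares these two and ignores all others, and let $\alpha$ be the independence number of the resulting graph.

For independently trained statistical-query learners, we prove unconditionally that the accuracy the matrix guarantees on efficiently learnable problems is exactly $1/\alpha$, even with the best decoder. Thus, for $k\ge3$, One-vs-All and all other codes without don't-care bits guarantee no more than random guessing, and any guarantee above $1/2$ requires all $\binom k2$ pair-wise classifiers. The same formula holds in the random oracle model for arbitrary efficient learners that send short scores to the decoder. Under the learning-with-errors assumption, we obtain a learnable problem on which every binary problem other than the pair-wise ones is nearly unpredictable, all under the same distribution.

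## 1 Introduction

An output code turns a problem with $k$ classes into several binary problems. Each column of the coding matrix calls some classes positive, calls some negative, and ignores the rest. A binary learner is trained for each column, and a decoder combines the predictions [2, 3]. One-vs-All, all-pairs, label trees and error-correcting codes all have this form.

The usual analyses bound the multiclass error by the binary errors, so they are useful only if the binary problems can be learned. Fakcharoenphol and Kijsirikul [1] show that all-pairs is safe in this respect: efficient learnability of a multiclass problem is equivalent to that of its pair-wise problems. They leave open the question, pressed by Rifkin and Klautau [4], of whether the more elaborate constructions have a real advantage over One-vs-All.

In this paper, we answer the worst-case computational form of this question for every fixed coding matrix, in two models of binary learners. Call a column a *pair column* if it has exactly one positive and one negative class. The pair columns form a graph on the classes; let $\alpha$ be its independence number. It is easy to reach accuracy close to $1/\alpha$ with the pair columns alone. Our main result is that, in the worst case, the other columns add nothing.

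We prove this without assumptions for statistical-query learners, where the decoder may see everything the learners have computed. We also prove it for arbitrary learners in the random oracle model, where the decoder sees scores of bounded length. Under a standard cryptographic assumption we prove a weaker statement, which bounds the accuracy of each column but not that of the decoder.

A single hard column is not enough for such a result, since codes are designed to survive a few bad columns. The columns must fail together, on one distribution, while every pair of classes stays learnable under *every* distribution. We arrange this with a chain of secret keys, one for each column. At each level of the chain, every class but at most one avoids a certain symbol, and this absence reveals the key of the level. Hence any two classes reveal the key. At level $j$, however, the absences cancel within each side of column $j$. The learner for that column misses the key and cannot read the later levels.

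Section 2 gives the definitions, and Section 3 shows how to reach accuracy $1/\alpha$. We construct the hard problems in Section 4 and prove the matching bounds in Section 5. Section 6 lists open problems.

### 1.1 Related work

If computation is free, merging classes preserves learnability [7]. Daniely, Sabato, and Shalev-Shwartz [5] compare the constructions for a fixed class of base classifiers, such as halfspaces. They show that trees and random codes can have large approximation error when $k$ is large. Our learners may output any hypotheses. The concern that output codes create hard binary problems is stated by Beygelzimer, Langford, and Ravikumar [6].

Individual hard columns can be obtained from known results.

- Label a point by the first of several halfspaces that it violates, with one more label for violating none. The classes are pair-wise linearly separable, but one One-vs-All problem is an intersection of halfspaces. This is hard when the number of halfspaces grows fast enough, under lattice assumptions or for statistical queries [8, 9].
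- The exclusive-or of a parity and a majority is conjectured to be hard [10]. It is one column of a learnable four-class problem.

We know of no earlier result that defeats a whole code for a constant number of classes and unrestricted hypotheses.

Several of our tools are borrowed. Keys and codewords are planted in examples to separate learning models in [14, 15]. A secret that must be learned before the next becomes visible appears in the masked parities of [13]. Our statistical-query bound is a second-moment argument in the tradition of [12]. Lemma 2 is a form of erasure list decoding, for which see [16]. We need codes of exponential length that are decodable from polynomially many positions, and we use the principle that low moments control thresholds [17].

## 2 Preliminaries

Let $M\in\{-1,0,+1\}^{k\times l}$ be a coding matrix with no zero column. Throughout, $k$ and $l$ are constants. The two *sides* of column $j$ are
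$$P_j=\{i:M(i,j)=+1\},\qquad N_j=\{i:M(i,j)=-1\}.$$
It is a *pair column* if $|P_j|=|N_j|=1$. The graph $G_M$ on $[k]$ has an edge for each pair column, and $\alpha$ denotes its independence number.

A *family* gives, for each size $n$, a set of concepts $c:X_n\to[k]$ that have descriptions of polynomial length and can be evaluated in polynomial time. It may have a public parameter of polynomial length, which all algorithms receive. It is *efficiently learnable* if some algorithm reaches error $\epsilon$ with confidence $1-\delta$ in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$, for every concept and every distribution on $X_n$.

A *statistical-query (SQ)* learner [11] does not see examples. It submits functions of a labeled example with values in $[-1,1]$, and receives their expectations up to a tolerance $\tau$. An efficient SQ learner uses polynomial time, polynomial-time queries and inverse polynomial tolerance. It can be simulated from examples.

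An *$M$-construction* consists of $l$ column learners and a decoder. Let the target be $c$ and let $x$ have distribution $D$. Learner $j$ has access to the distribution $D_j$ of $(x,M(c(x),j))$ conditioned on $M(c(x),j)\ne0$. The learners do not communicate. The decoder, which may be randomized, predicts the class of a fresh point from that point and the learners' outputs. The *accuracy* is the probability, over the whole experiment, that the prediction is right. The learners and the decoder may be designed for the family at hand.

We use three known results.

**Fact 1** (list decoding [18]). *For every $\lambda$ and $\xi>0$ there is a code $C:\{0,1\}^\lambda\to\{\pm1\}^d$ with $d=\mathrm{poly}(\lambda/\xi)$ for which two tasks take time $\mathrm{poly}(\lambda/\xi)$: encoding, and listing all $K$ with $\langle w,C(K)\rangle\ge\xi d$ for a given $w\in\{\pm1\}^d$.*

**Fact 2** (hypercontractivity [19]). *A polynomial $f$ of degree at most $p$ on the uniform cube $\{\pm1\}^d$ satisfies $\|f\|_q\le(q-1)^{p/2}\|f\|_2$ for $q\ge2$.*

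**Fact 3** (leftover hashing [20]). *Let $m$ be prime, let $K\in\mathbb Z_m^n$ and $U\in\mathbb Z_m^{4\times n}$ be independent and uniform, and let $L(K)$ take at most $m^2$ values. Then $(U,L(K),UK)$ is within total variation distance $\frac12m^{3-n/2}$ of $(U,L(K),f)$, where $f\in\mathbb Z_m^4$ is uniform and independent.*

## 3 What the pair columns guarantee

The argument of [1] for all-pairs extends to any graph.

**Theorem 1.** *For every efficiently learnable family and every $\epsilon>0$, some polynomial-time $M$-construction has accuracy at least $1/\alpha-\epsilon$ for every concept and distribution. Each learner sends one bit to the decoder. If the family has an efficient SQ learner, the column learners can be efficient SQ learners.*

*Proof.* A pair column retains the class of each of its examples, so we can run the multiclass learner on its distribution. Do this accurately enough that, with probability at least $1-\epsilon/k^2$, a fresh point is either outside the pair or classified correctly. A pair of probability at most $\epsilon/k^2$ needs no examples, and the other pairs receive enough from a polynomial sample.

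Use one classifier for each edge of $G_M$, and discard every class that loses a comparison. The remaining classes form an independent set. By the union bound, it contains the true class with probability at least $1-\epsilon$. Output a uniformly random member, or any class if none remains. ∎

## 4 The construction

Fix $M$ with $\alpha\ge2$, a maximum independent set $S$ of $G_M$, and $0<\eta<1$. We may assume that some column is not a pair column, because adding an all-positive column does not change $\alpha$.

Order the columns so that the pair columns come last. Let $A_j=S$ if $j$ is a pair column and $A_j=[k]$ otherwise, and let $A_{l+1}=\emptyset$. These sets decrease with $j$. Since $S$ is independent,

$$\text{at most one of } P_j\cap A_j \text{ and } N_j\cap A_j \text{ has exactly one element.}\tag{1}$$

If there is such an element, we call it *exempt at level $j$*.

Give each class outside $S$ probability $\pi_i=\eta/(2k)$, and divide the remaining probability equally over $S$. Then every $\pi_i\ge\eta/(2k)$. Fix a prime $m\ge 2k(kl+1)/\eta$. The elements $1,\dots,k$ of $\mathbb Z_m$ are *special* symbols, and the others are *ordinary*.

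### 4.1 Records

We first describe the problem without any keys. A *record* is a sequence $(y_1,e_1),\dots,(y_l,e_l)$ of pairs in $\mathbb Z_m^2$. It *stops* at the first level $j$ where $y_j$ is special, or $e_j\neq0$, or $j=l$. It *reaches* all levels up to and including that one.

At the stopping level $j$, a class $i\in A_j$ is *allowed* if $i\ne y_j$ or $i$ is exempt. Some class is allowed, because $|A_j|\ge2$. The *label* of the record is $e_j$ if $e_j$ is an allowed class, and the smallest allowed class otherwise.

A *random record* is generated as follows. Draw a class $i$ from $\pi$. For $j=1,2,\dots$, draw $y_j$ from a distribution $q_{j,i}$ defined below.

- If $y_j$ is ordinary and $i\in A_{j+1}$, set $e_j=0$ and continue.
- Otherwise set $e_j=i$, and fill all later pairs with independent uniform values.

We define $q_{j,i}$ for $i\in A_j$ by induction on $j$. Let $w_{j,i}$ be the probability that the class is $i$ and level $j$ is reached.

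- If $i$ is exempt, $q_{j,i}$ is uniform on $\mathbb Z_m$.
- If $M(i,j)=0$, it is uniform on $\mathbb Z_m\setminus\{i\}$.
- Otherwise $i$ belongs to a set $W\in\{P_j\cap A_j,N_j\cap A_j\}$ with $|W|\ge2$. Let $w=\sum_{i'\in W}w_{j,i'}$, and let $i^+$ follow $i$ in a fixed cyclic order of $W$. Put probability $w/(m\,w_{j,i})$ on $i^+$, and spread the rest evenly over $\mathbb Z_m\setminus W$.

In the last case, the mixture $\sum_{i\in W}w_{j,i}q_{j,i}$ gives mass $w/m$ to each symbol in $W$. It gives equal masses to the other symbols, so it is uniform.

It follows that each level stops the process on a special symbol with probability at most $k/m$. Therefore $w_{j,i}\ge\pi_i-kl/m\ge1/m$ for $i\in A_j$. This shows inductively that $w/(m\,w_{j,i})\le1$, so the distributions are well defined. Note that each $q_{j,i}$ is constant on the ordinary symbols.

**Lemma 1.**

*(a) If any record reaches level $j$ and has label $i$, then $i\in A_j$, and $y_j\ne i$ unless $i$ is exempt at level $j$.*

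*(b) The label of a random record is its class. Given that the class lies on a specified side of column $j$, and given the first $j-1$ pairs, $y_j$ is uniform on $\mathbb Z_m$.*

*(c) A rule that sees all of a random record except $e_l$ guesses its class with probability at most $1/\alpha+\eta$.*

*Proof.* (a) The label lies in $A_{j'}\subseteq A_j$, where $j'$ is the stopping level. If $y_j=i$, the record stops at $j$, where $i$ is allowed only if it is exempt.

(b) We have $q_{j,i}(i)=0$ unless $i$ is exempt, so the class is allowed at the stopping level. The first $j-1$ pairs determine whether level $j$ is reached. If it is not, $y_j$ is uniform by definition. If it is, class $i\in A_j$ occurs together with these particular pairs with probability $w_{j,i}(m-k)^{-(j-1)}$. The conditional law of $y_j$ is then the mixture over the side, which is uniform.

(c) With probability at least $1-\eta/2-kl/m\ge1-\eta$, the class is in $S$ and all symbols are ordinary. In that case $e_1=\dots=e_{l-1}=0$. A given class in $S$ occurs together with a given sequence of ordinary symbols with probability at most $(m-k)^{-l}/\alpha$. Summing over the sequences gives the bound. ∎

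### 4.2 Reading a key from a missing value

Next we need a keyed function for which the absence of one value reveals the key. This has to work for sets of points chosen with full knowledge of the key.

**Lemma 2.** *Fix $m$. For all $n,\lambda$ there are $d,t=\mathrm{poly}(n,\lambda)$, maps $\phi_\rho:\{0,1\}^n\to\{\pm1\}^d$ indexed by a seed $\rho$ of polynomial length, and a function $h:\{0,1\}^\lambda\times\{\pm1\}^d\to\mathbb Z_m$, all computable in polynomial time, with the following properties. Write $h_K(u)=h(K,\phi_\rho(u))$.*

*(a) For uniform $\rho$, the values $\phi_\rho(u)$ are uniform and pairwise independent.*

*(b) All but a $2^{-n}$ fraction of the seeds are* good *in this sense. Let $\mu$ be any distribution on $\{0,1\}^n$ with $\max_u\mu(u)\le1/t$. An efficient SQ algorithm, given $\rho$ and access to $\mu$, outputs a list containing every $K$ for which $h_K$ omits some value on the support of $\mu$.*

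*Proof.* Divide the line into the $m$ intervals $(-\infty,1],(1,2],\dots,(m-1,\infty)$. Let $Z_d=d^{-1/2}\sum_ag_a$ for uniform $g\in\{\pm1\}^d$.

*A gap in the moments.* There is a constant $p$ with the following property. If $d\ge p$ and a bounded random variable $Z$ avoids one of the intervals, then
$$|\mathbf E Z^j-\mathbf E Z_d^j|\ge1/p\quad\text{for some }1\le j\le p.\tag{2}$$
Otherwise, take a counterexample for each $p$, and pass to a subsequence avoiding the same interval. All moments of this sequence converge to those of the standard normal law. By the method of moments, it converges to that law in distribution. This is impossible, since the interior of the interval has positive normal probability.

*Parameters.* Set
$$\beta=\frac1{p^2(2p)^{p/2}},\qquad T=2(2n)^{p/2},\qquad \Lambda=2T+3,\qquad \zeta=\frac{\beta}{4\Lambda}.$$
Take $C$ from Fact 1 with $\xi=\zeta^2$. We may assume $d\ge2p$, by repeating the codeword and decoding each copy separately. Let $h(K,g)$ be the index of the interval containing $\langle C(K),g\rangle/\sqrt d$.

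Let $\nu$ be the number of sets $I\subseteq[d]$ with $1\le|I|\le p$, and put $r=3\nu+1$ and $t=r\nu$. Let $\phi=\phi_\rho$ come from a standard $r$-wise independent family. This gives (a). For a vector $g$ write $g_I=\prod_{a\in I}g_a$, and define $\hat\mu\in\mathbb R^\nu$ by $\hat\mu_I=\mathbf E_{u\sim\mu}\phi(u)_I$.

*The moment vector is short.* For a unit vector $v\in\mathbb R^\nu$, let $f_v(g)=\sum_Iv_Ig_I$. Fact 2 with $q=2n$ and Markov's inequality give $\Pr[|f_v(g)|>T]\le2^{-2n}$. Hence the probability that $|f_v(\phi(u))|>T$ for $r$ different points $u$ is at most $\binom{2^n}{r}2^{-2nr}\le2^{-nr}$.

Fix a $1/2$-net of the unit sphere with at most $5^\nu$ points. Call $\rho$ good if the event above occurs for no $v$ in the net. A seed fails to be good with probability at most $5^\nu2^{-nr}\le2^{-n}$.

For a good seed and $v$ in the net, the bound $|f_v|\le\sqrt\nu$ gives
$$\langle v,\hat\mu\rangle=\mathbf E_\mu f_v(\phi(u))\le T+r\sqrt\nu/t\le T+1.$$
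Thus $\|\hat\mu\|\le2T+2$. The algorithm queries each coordinate with tolerance $\beta/(2\sqrt\nu)$. It obtains $\tilde\mu$ with $\|\tilde\mu-\hat\mu\|\le\beta/2$, and so $\|\tilde\mu\|\le\Lambda$.

*The moments correlate with the codeword.* Suppose that $h_K$ omits a value. Put $s=C(K)$ and $Z=\langle s,\phi(u)\rangle/\sqrt d$ for $u\sim\mu$, and take $j$ from (2). On the cube, expand
$$\Big(d^{-1/2}\sum_ag_a\Big)^j=\sum_{|I|\le j}c_{|I|}\,g_I.$$
Here $c_0=\mathbf EZ_d^j$, and Parseval's identity gives $\binom di c_i^2\le\mathbf EZ_d^{2j}\le(2p)^p$. Substitute $g_a=s_a\phi(u)_a$ and average over $\mu$. By (2), some $1\le i\le p$ satisfies $|\sum_{|I|=i}s_I\hat\mu_I|\ge\beta\binom di^{1/2}$. Therefore
$$\Big|\sum_{|I|=i}s_I\tilde\mu_I\Big|\ge\frac\beta2\binom di^{1/2}.\tag{3}$$

For $|J|=i-1$, define $v^J\in\mathbb R^d$ by $v^J_a=\tilde\mu_{J\cup\{a\}}$ for $a\notin J$, and $v^J_a=0$ for $a\in J$. Then
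$$\sum_Js_J\langle v^J,s\rangle=i\sum_{|I|=i}s_I\tilde\mu_I,\qquad\sum_J\|v^J\|^2\le i\Lambda^2.$$
Suppose that $|\langle v^J,s\rangle|\le\zeta\sqrt d\,\|v^J\|$ for all $J$. Then (3) and the Cauchy–Schwarz inequality give
$$\frac{i\beta}2\binom di^{1/2}\le\zeta\sqrt d\,\binom d{i-1}^{1/2}\sqrt i\,\Lambda.$$
Since $i\binom di=(d-i+1)\binom d{i-1}$ and $d\ge2p$, this implies $\zeta\ge\beta/(2\sqrt2\Lambda)$, a contradiction. So some $v=v^J$ has $|\langle v,s\rangle|>\zeta\sqrt d\,\|v\|$.

*Decoding.* Scale $v$ so that $\|v\|=\sqrt d$. For $\sigma\ge0$, let $v^\sigma_a=\mathrm{sign}(v_a)$ if $|v_a|>\sigma$, and $0$ otherwise. Then $v=\int_0^\infty v^\sigma\,d\sigma$. The part of the integral beyond $L=1/(2\zeta)$ has $\ell_1$-norm
$$\sum_a(|v_a|-L)_+\le\frac{\|v\|^2}{4L}=\frac{\zeta d}2.$$
Hence $|\langle v^\sigma,s\rangle|\ge\zeta^2d$ for some $\sigma\le L$.

The vector $v^\sigma$ is the average of the two sign vectors obtained by replacing all its zeros by $+1$ or all by $-1$. One of these, or its negative, has inner product at least $\zeta^2d$ with $s$. There are polynomially many sets $J$, and at most $d+1$ different vectors $v^\sigma$ for each. The algorithm applies Fact 1 to all the resulting sign vectors and merges the lists. ∎

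### 4.3 Learnability

We now hide the records inside instances. Call a family *layered* if it has a good public seed, each concept has keys $K_1,\dots,K_l$, and the following conditions hold.

1. Each instance $x$ has a record, which depends on the concept, and $c(x)$ is the label of that record.
2. Each instance has a *tag* $u$ and a *type*, both computable from $x$ in polynomial time. There is a constant number $V$ of types. For a fixed concept, the tag and type determine the label.
3. From $x$ and $K_1,\dots,K_{j-1}$ one can compute, in polynomial time, the first $j-1$ pairs of the record and, if $j\le l$, the sum $y_j+h_{K_j}(u)$.

**Lemma 3.** *Every layered family has an efficient SQ learner that works for all distributions. In particular, it is efficiently learnable.*

*Proof.* Put $\gamma=\epsilon/(4k)$ and $\omega=\gamma/(mt)$.

We first find a set $H$ of at most $2/\omega$ tags that contains every tag of probability at least $\omega$. To do so, extend prefixes one bit at a time, using tolerance $\omega/4$ and keeping those with estimate at least $3\omega/4$.

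For each tag in $H$ and each type, estimate the mass of each label with tolerance $\epsilon\omega/(16V)$, and predict the label with the largest estimate. Only one label has positive mass, so these predictions contribute error at most $\epsilon/4$. Call the instances with tags outside $H$ *light*.

Say that class $i$ is *present at level $j$* if the light instances that have label $i$ and reach level $j$ have mass at least $\gamma$. Let $j^*\le l+1$ be the first level at which at most one class is present.

Given $K_1,\dots,K_{j^*-1}$, we can label every instance that stops before $j^*$. On the remaining light instances, predict the present class, or any class if there is none. The total error is at most $\epsilon/4+k\gamma=\epsilon/2$.

It remains to find these keys. Suppose that $j<j^*$ and that $K_1,\dots,K_{j-1}$ are known. Two classes are present at level $j$, and by (1) one of them, say $i$, is not exempt. For some $a\in\mathbb Z_m$, the event

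$$x\text{ is light},\qquad x\text{ reaches level }j,\qquad c(x)=i,\qquad y_j+h_{K_j}(u)=a$$

has probability at least $\gamma/m$. We can test this event, so we can simulate queries to the conditional distribution $\mu$ of the tag with inverse polynomial tolerance. We have $\max_u\mu(u)\le\omega m/\gamma=1/t$. By Lemma 1(a), $h_{K_j}$ omits the value $a-i$ on the support of $\mu$. Thus Lemma 2 lists $K_j$.

The learner tries every $i$ and $a$, and recurses on every listed key. It skips events of estimated probability below $\gamma/(2m)$, and enforces the time bound of Lemma 2 on all branches. The search tree has constant depth and polynomial degree.

Each node, together with a default class, gives a hypothesis as above. One of these has error at most $\epsilon/2$. Estimate all their errors with tolerance $\epsilon/4$ and return the best. ∎

## 5 Bounds on the accuracy

The first two bounds use the following instances. Keys are independent uniform vectors in $\mathbb Z_m^n$, and a tag is a matrix $u\in\mathbb Z_m^{2\times n}$. We apply Lemma 2 to their binary encodings. Key $K_j$ determines a *mask* $F_j(u)=(F_j'(u),F_j''(u))\in\mathbb Z_m^2$, to be specified, and we set $F_0'=0$.

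A record with tag $u$ is written as $x=(u,a_1,b_1,\dots,a_l,b_l)$, where
$$a_j=y_j+h_{K_j}(u)+F'_{j-1}(u),\qquad b_j=e_j+F''_j(u).\tag{4}$$
For each $u$ this is a bijection, so every $x$ has a record and a label. The family is layered, with $V=m^{2l}$ types. The hard distribution $D$ uses a uniform tag and an independent random record.

Let $D_j^0$ be obtained from $D_j$ by replacing $a_j,b_j,\dots,a_l,b_l$ with independent uniform values. It does not depend on $K_j,\dots,K_l$.

**Lemma 4.** *Fix the tag, the masks of the levels before $j$, and all the values $h_{K_i}(u)$. If the masks of levels $j,\dots,l$ are replaced by independent uniform values, an example of $D_j$ has the same conditional law as an example of $D_j^0$.*

*Proof.* Each of $b_j,a_{j+1},b_{j+1},\dots,b_l$ has its own uniform mask, so these fields are uniform and independent of everything else. The field $a_j$ is a fixed shift of $y_j$. By Lemma 1(b), it is uniform given the binary label and the earlier fields. ∎

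### 5.1 Statistical queries

**Theorem 2.** *For every coding matrix $M$ and every $\eta>0$, there is a family on $O(n)$-bit instances with an efficient SQ learner, and a random choice of concept and distribution, with the following property. Suppose that each learner of an $M$-construction makes at most $2^{n/4}$ statistical queries, of tolerance at least $2^{-n/4}$. Then there are valid answers to the queries for which the expected accuracy is at most*
$$\frac1\alpha+\eta+o(1).$$
*This holds even if all parties have unbounded time and the decoder sees all queries and answers.*

*Proof.* We may assume that $\alpha\ge2$ and $\eta<1$. Use (4) with $F_j(u)=uK_j$. Lemma 3 gives the multiclass learner.

We first choose the seed. For a uniform key $K$ and independent uniform $f,f'\in\mathbb Z_m^2$, consider the total variation distance between
$$(h_K(u),h_K(u'),uK,u'K)\quad\text{and}\quad(h_K(u),h_K(u'),f,f').$$
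Let $\theta$ be its average over independent uniform tags $u,u'$.

For $u\ne u'$ and a random seed, $\phi(u)$ and $\phi(u')$ are independent and uniform, with a joint law that does not depend on the tags. Fixing these two values and applying Fact 3 gives
$$\mathbf E_\rho\,\theta\le m^{-2n}+\tfrac12m^{3-n/2}.$$
Since $m>4$, Markov's inequality yields a good seed with $\theta=O(2^{-n})$. Fix that seed.

Consider the *ideal run*, in which learner $j$ receives exact expectations under $D_j^0$. Fix its coins and $K_1,\dots,K_{j-1}$. This fixes all its queries.

Let $\psi$ be one of them, and put $\Delta=\mathbf E_{D_j}\psi-\mathbf E_{D_j^0}\psi$. Conditioning on the tag, we can write
$$\Delta=\mathbf E_u\,\Psi(u,\mathbf h(u),\mathbf F(u)),$$
where $\mathbf h(u)=(h_{K_i}(u))_{i\ge j}$, $\mathbf F(u)=(uK_i)_{i\ge j}$, and $\Psi$ is a fixed function with $|\Psi|\le2$. By Lemma 4, $\Psi$ has mean zero over its third argument, for all values of the first two.

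Expand $\Delta^2$ as an average over two tags $u,u'$, and take the expectation over $K_j,\dots,K_l$. If $\mathbf F(u)$ and $\mathbf F(u')$ were replaced by independent uniform values, the result would be zero. The keys are independent, so this replacement changes the joint law by at most $l\theta$ on average. Hence $\mathbf E\Delta^2\le8l\theta$.

By Markov's inequality and the union bound, the probability that some ideal answer is invalid is at most
$$l\cdot2^{n/4}\cdot8l\theta\cdot2^{n/2}=o(1).$$
Answer each query with the ideal value when that value is valid, and with the true expectation otherwise. The actual run then equals the ideal run with probability $1-o(1)$.

The classifier produced by the ideal run is independent of $K_l$. Replacing the mask $uK_l$ of the test point by a uniform value therefore changes its expected accuracy by at most $\theta$. After this replacement, $b_l$ is independent noise, so the prediction is made without access to $e_l$. Lemma 1(c) completes the proof. ∎

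Define the *guarantee* of $M$ to be the supremum of the accuracies that efficient SQ $M$-constructions can attain on every family with an efficient SQ learner, for all concepts, distributions and valid answers. Theorems 1 and 2 determine it.

**Corollary 1.** *In the SQ model, the guarantee of $M$ is exactly $1/\alpha$. In particular:*

*(a) For $k\ge3$, every matrix without zeros has guarantee $1/k$. For each $\eta$, one family with one random choice of balanced distribution holds all these matrices to accuracy $1/k+\eta+o(1)$.*

*(b) Every label tree has guarantee at most $2/k$.*

*(c) For an integer $r\ge1$, a guarantee above $1/(r+1)$ requires at least $k(k-r)/(2r)$ pair columns. A guarantee above $1/2$ requires all pairs, and then the guarantee is $1$.*

*Proof.* For (a), apply Theorem 2 to the matrix of all zero-free columns. Here $S=[k]$, so $\pi$ is uniform. For (b), the pair columns of a tree join sibling leaves and form a matching, so $\alpha\ge k/2$. Part (c) is Turán's theorem for graphs with $\alpha\le r$. ∎

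We note that (a) survives any constant number $R$ of training rounds, with all information shared between rounds. Build the chain from $R$ consecutive copies of the matrix. In the $i$-th round, answer each learner from the distribution $D_j^0$ of its column in the $i$-th copy. Earlier rounds depend only on keys of earlier copies, so the proof is unchanged. Some limit on the rounds is necessary, because any single multiclass query can be answered by combining One-vs-All queries.

**Comparison to previous bounds.** The bounds of [1, 3] show that a code of large distance converts small binary errors into a small multiclass error. Corollary 1 shows that, for SQ learners, large distance does not ensure that small binary errors can be reached. The exhaustive code has relative distance about $1/2$ and guarantee $1/k$. The all-pairs code has distance $1$ in the sense of [1], and guarantee $1$.

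### 5.2 Arbitrary learners with a random oracle

Now the learners see examples. They may use one common sample, each keeping and relabeling the examples of its own column. Each also sees the test point and sends a *score* of fixed length to the decoder. The length must be limited, since otherwise the learners could forward their samples.

**Theorem 3.** *For every coding matrix $M$ and every $\eta>0$, there is an efficiently learnable family in the random oracle model, and a random choice of concept and distribution, with the following property. Suppose that an $M$-construction uses at most $2^{n/4}$ examples, each party makes at most $2^{n/4}$ oracle queries, and the scores have at most $n$ bits in total. Then its expected accuracy is at most $1/\alpha+\eta+o(1)$.*

*Proof.* Again assume that $\alpha\ge2$ and $\eta<1$. Fix a good seed and use (4) with $F_j(u)=\mathcal O(j,K_j,u)$, where $\mathcal O$ is the oracle. Lemma 3 applies for every $\mathcal O$. Put $Q=2^{n/4}$, and call a query of the form $(i,K_i,\cdot)$ a *hit at level $i$*.

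Given the keys and the oracle, the test point is independent of the sample, and its density with respect to a uniform instance is at most $V$. When bounding the probability of a hit, we may therefore use an independent uniform test point, at the cost of a factor $V$.

Consider learner $j$ alone. Run it with an oracle whose values at $(i,K_i,\cdot)$, for $i\ge j$, have been resampled, while the data still use the original oracle. The two runs agree until the first hit at a level $i\ge j$, so such a hit is equally likely in both.

In the new run, the masks of these levels are fresh for every example unless two tags coincide. By Lemma 4, the learner's sample can be replaced by a sample from $D_j^0$, at a cost of $Q^2m^{-2n}$. Its view is then independent of $K_j,\dots,K_l$. Hence, in the real experiment, learner $j$ hits level $l$ with probability at most
$$V(Q^2m^{-2n}+Qm^{-n})=o(1).$$

For fixed scores and a uniform test point, the decoder is independent of $K_l$. Taking a union bound over the scores, it hits level $l$ with probability at most $V2^nQm^{-n}=o(1)$.

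Finally, give all parties an oracle resampled only at $(l,K_l,\cdot)$. By the bounds above, the outcome changes with probability $o(1)$. Unless the test tag occurs in the sample, which also has probability $o(1)$, the mask of the test point's field $b_l$ is now used nowhere else. Lemma 1(c) applies. ∎

### 5.3 A standard assumption

Without an oracle there is a circularity: each key hides data that depend on that key. We handle it with the first of two primitives.

(i) *Symmetric encryption with bounded key-dependent-message security.* For any prescribed polynomial size bound, an efficient adversary who submits circuits $f$ of that size cannot distinguish encryptions of $f(K)$ under $K$ from encryptions of zeros. The key length does not depend on the bound, and decryption is always correct.

(ii) *Non-interactive zero-knowledge proofs for NP.* Polynomially many proofs can be simulated. With overwhelming probability over the reference string, no false statement of the relevant length has an accepted proof.

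Both follow from the learning-with-errors assumption; see [21, 22, 23] for (i) and [24, 25] for (ii). Primitive (i) implies one-way functions, and hence pseudorandom functions and statistically binding commitments.

**Theorem 4.** *Assume (i) and (ii). For every $k\ge3$ and $\eta>0$, there is an efficiently learnable $k$-class family, and a random choice of public parameter, concept and distribution, with the following property. Each class has probability $1/k\pm o(1)$. For every column with two nonempty sides that is not a pair column, the hypothesis $f$ of any polynomial-time learner for that column satisfies*
$$\big|\Pr[f(x)=+1\mid x\text{ positive}]-\Pr[f(x)=+1\mid x\text{ negative}]\big|\le\eta+o(1).$$
*All probabilities are over the whole experiment.*

*Proof.* Let $M$ consist of all these columns, so that $S=[k]$. Let $K_1,\dots,K_l$ be independent encryption keys. For a tag $u\in\{0,1\}^n$ and a record, let $x_{l+1}$ be empty and put
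$$x_j=\big(y_j+h_{K_j}(u),\ \mathrm{Enc}_{K_j}(e_j,x_{j+1})\big).$$
Choose the size bounds from level $l$ down to level $1$. The bound at level $j$ must suffice to compute $h_{K_j}(u)$ and select one of $m$ given plaintexts. All sizes are polynomial, since $l$ is constant.

Derive the random record and all encryption coins from $u$ by a pseudorandom function with an independent key. The public parameter contains the seed, the reference string, and a commitment to all the keys. An instance consists of $u$, $x_1$, and a proof that $x_1$ was computed from $u$ and the committed keys. It has the label of its record if the proof is accepted, and label $1$ otherwise.

With probability $1-o(1)$, the seed is good, the commitment is binding, and no false statement has an accepted proof. The family consists of the concepts with such parameters. Rejected instances are publicly recognizable, and on the accepted instances the family is layered with a single type. So it is efficiently learnable by Lemma 3. The hard distribution uses a uniform tag and an honest proof.

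Fix column $j$, and consider its training examples together with a labeled test example. We make three indistinguishable changes, in order: simulate the proofs, commit to zeros, and replace the pseudorandom function by a random one. Except for a negligible chance of repeated tags, the examples now have independent random records. The same changes, applied to a single example, give the claim about the class probabilities.

By Lemma 1(b), an example can now be generated as follows.

1. Draw its binary label, its tag $u$, and the first $j-1$ pairs.
2. Draw a uniform $a\in\mathbb Z_m$ as the first component of $x_j$.
3. For each $y\in\mathbb Z_m$, draw the rest of the record conditioned on $y_j=y$, and form the plaintext $p_y=(e_j,x_{j+1})$.
4. Encrypt $p_{a-h_{K_j}(u)}$ under $K_j$, and add the outer layers.

Only step 4 uses $K_j$, and it encrypts a function of $K_j$ of the permitted size. By (i), we may replace this plaintext by zeros in all examples.

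The instance now depends on its class only through the first $j-1$ pairs. Given either binary label, these pairs contain a special symbol with probability at most $k\cdot kl/m\le\eta$. When they do not, their law is the same for all classes. The positive and negative test instances are thus within total variation distance $\eta$, and the theorem follows. ∎

## 6 Discussions and open problems

In the two models of Theorems 2 and 3, the equivalence proved in [1] characterizes all-pairs: a coding matrix preserves efficient learnability if and only if it contains every pair column. The hard families are artificial, so these results do not conflict with the good empirical record of One-vs-All [4]. They show that, in these models, an explanation of that record must use more about the data than its learnability.

Several questions remain.

1. Theorem 4 bounds each column separately. It does not exclude classifiers that are useless one at a time but informative together. Does the formula $1/\alpha$ hold for arbitrary decoders of short scores under a standard assumption?
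2. The exponent in the running time of our multiclass learner depends on $k$, $l$ and $\eta$. Can that learner be made polynomial in these parameters, so that $k$ may grow with $n$?
3. The cancellation in Lemma 1(b) uses the relative weights of the classes on each side. What is the guarantee if a construction may reweight these classes at random?
4. Our columns depend only on the label. Filter trees [6] choose the two classes to compare from the instance and from earlier classifiers, so our bounds do not apply to them. It would be interesting to find the trade-off between the number of classifiers and the number of training rounds for such constructions.
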